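# Sketch Placement and Excess Variance: A Short Proof of the Wasserstein Separation in Gaussian-Target Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Paek showed that two ways of sketching the Langevin drift of a Gaussian target give stationary $W_2$ errors $\Theta(\mu^{-1/2})$ and $\Theta(1)$ when the precision is $\operatorname{diag}(\mu,1,\dots,1)$. We give a short proof over the same range of step sizes. The main step is that the squared error of either sampler is at most the amount by which its total variance exceeds the target's. All four bounds then follow from the stationarity equation, without solving it. The proof needs no covariance formulas, no spectral analysis of stability, and no intermediate invariant law. It covers every precision matrix with extreme eigenvalues $\mu$ and $1$.

## 1 Introduction

A Langevin chain driven by a noisy gradient has a stationary bias that depends on the shape of the noise. Paek [9] gave a clear example. For a Gaussian target $\pi$ with precision $Q$ and a Gaussian sketch Gram matrix $P$ with mean $I$, estimate the drift $Qx$ by $Gx$, where

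$$
G=PQ\quad\text{(Model A)},\qquad G=Q^{1/2}PQ^{1/2}\quad\text{(Model B)}. \tag{1}
$$

The main result of that paper [9, Theorem 4.2] takes $Q=\operatorname{diag}(\mu,1,\dots,1)$ and a fixed step size $\eta$. As $\mu\downarrow0$, the stationary $W_2$ error has order $\mu^{-1/2}$ for A and order one for B.

We obtain both upper bounds from a single inequality. If $Z$ has the invariant law $\nu$ and is independent of $G$, then

$$
W_2(\nu,\pi)^2\le \mathbb E\|Z\|^2-\operatorname{tr}Q^{-1}=\frac\eta2\,\mathbb E\|Q^{-1/2}GZ\|^2 .
$$

In Model B, the factor $Q^{-1/2}$ cancels the leading factor of $G$. In Model A, it costs at most $1/\mu$. Each lower bound comes from one coordinate of the stationarity equation. Sections 2–4 contain the whole proof.

**Relation to existing results.** The only earlier proof we know is Paek's. It determines the stability region from a spectral radius, constructs the invariant laws by a random series, and solves for both covariances. It then estimates these formulas uniformly in $\mu$. The upper bound for A uses an independent coupling. The upper bound for B uses a jointly stationary coupling to the unadjusted Langevin algorithm (ULA), a further variance equation, and a separate estimate of ULA's bias. We keep two devices from [9]: shared thermal noise, and a lower bound by a coordinate variance, which is a special case of Gelbrich's inequality [3].

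Our other tools also have precedents. Constructing the invariant law by $W_2$ contraction is standard; see [1, 2] and [10, Proposition 1]. Inequality (5) below is a version of the fourth-moment condition that Jain et al. [4] use for least-squares SGD. They also derive a contraction from it, and they take the trace of the stationarity equation against the inverse Hessian, as we do.

The excess-variance bound is suggested by convex order, since the quadratic cost of a martingale coupling is a difference of second moments [6, equation (2)]. Convex-order comparisons appear in [7] for stochastic recursions and in [5] for a diffusion model of SGD. In a scalar example with additive noise, Paulin and Whalley [10, proof of Lemma 1] bound the squared distance to the ULA law by the added variance. Our contribution is to compare the sketched chains with the target itself in this way, by a scalar induction, and to deduce the separation from that comparison.

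## 2 Models and their invariant laws

Let $Q$ be a symmetric $d\times d$ matrix with eigenvalues $0<\mu=\lambda_1\le\dots\le\lambda_d=1$, and let $\pi=\mathcal N(0,Q^{-1})$. For an integer $m\ge1$, put $P=m^{-1}\sum_{r=1}^m u_ru_r^\top$ with independent $u_r\sim\mathcal N(0,I_d)$. Equivalently, $P=S^\top S$ for an $m\times d$ matrix $S$ of independent $\mathcal N(0,1/m)$ entries. In either model $\mathbb EG=Q$, and the chain is

$$
X_{k+1}=X_k-\eta G_kX_k+\sqrt{2\eta}\,\xi_k. \tag{2}
$$

Here the $G_k$ are copies of $G$, the $\xi_k$ are $\mathcal N(0,I_d)$, and these variables and $X_0$ are mutually independent. An orthogonal change of coordinates preserves distances and the laws of $P$ and $\xi_k$, so we take $Q$ diagonal. We assume the step-size condition of [9, Theorem 4.2], written as

$$
0<\theta:=\frac{\eta(m+d+1)}{2m}<1. \tag{3}
$$

Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment. The squared distance $W_2^2$ between two such laws is the infimum of $\mathbb E\|X-Y\|^2$ over their couplings, in the Euclidean norm. We use the textbook fact that $(\mathcal P_2,W_2)$ is a complete metric space [11, Theorem 6.18].

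For $u\sim\mathcal N(0,I_d)$ and fixed $v$, the $i$th coordinate of $uu^\top v$ has mean $v_i$ and second moment $3v_i^2+\sum_{j\ne i}v_j^2$. Averaging $m$ independent copies, and then summing over $i$, gives

$$
\mathbb E(Pv)_i^2=v_i^2+\frac{v_i^2+\|v\|^2}{m},\qquad \frac\eta2\,\mathbb E\|Pv\|^2=\theta\|v\|^2. \tag{4}
$$

Since $Q\preceq I$, both models satisfy

$$
\frac\eta2\,\mathbb E\|Gx\|^2\le\theta\,x^\top Qx. \tag{5}
$$

For A, use $\|Qx\|^2\le x^\top Qx$. For B, use $\|Gx\|\le\|PQ^{1/2}x\|$.

**Lemma 2.1 (Invariant law and variance balance).** *Under (3), each model has a unique invariant law $\nu$ in $\mathcal P_2$. This law is centered, and the law of $X_k$ converges to it in $W_2$ from every initial law in $\mathcal P_2$. If $Z\sim\nu$ is independent of $G$ and $c_i=\mathbb EZ_i^2$, then*

$$
\lambda_ic_i=1+\frac\eta2\,\mathbb E(GZ)_i^2. \tag{6}
$$

*Proof.* By (5), for every $x$,

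$$
\mathbb E\|x-\eta Gx\|^2\le\|x\|^2-2\eta(1-\theta)\,x^\top Qx\le\bigl[1-2\eta(1-\theta)\mu\bigr]\|x\|^2 .
$$

Apply this to the difference of two coupled states updated with the same sketch and the same thermal noise. It shows that one step of (2) is a strict contraction of $(\mathcal P_2,W_2)$. Banach's fixed-point theorem gives existence, uniqueness, and convergence. Equating moments before and after a stationary step gives $Q\,\mathbb EZ=0$ and

$$
c_i=c_i-2\eta\lambda_ic_i+\eta^2\,\mathbb E(GZ)_i^2+2\eta,
$$

which is (6). $\square$

## 3 A transport bound by the excess variance

The coordinate variances of $\nu$ control its distance to the target from both sides.

**Proposition 3.1 (Two-sided variance bound).** *Under (3), in either model,*

$$
\max_i\bigl(\sqrt{c_i}-\lambda_i^{-1/2}\bigr)^2\le W_2(\nu,\pi)^2\le\sum_i\bigl(c_i-\lambda_i^{-1}\bigr). \tag{7}
$$

*Proof.* The left inequality is the reverse triangle inequality in $L^2$, applied to one coordinate of any coupling.

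For the right inequality, we run an exact-gradient chain whose thermal noise is reduced just enough to preserve $\pi$. Condition (3) implies $\eta<2$, so we may set $\sigma_i=(2\eta-\eta^2\lambda_i)^{1/2}\le\sqrt{2\eta}$. Then

$$
(1-\eta\lambda_i)^2\lambda_i^{-1}+\sigma_i^2=\lambda_i^{-1}. \tag{8}
$$

Start from $X_0=Y_0\sim\pi$ and, with the same $\xi_k$ as in (2), define

$$
Y_{k+1,i}=(1-\eta\lambda_i)Y_{k,i}+\sigma_i\xi_{k,i}.
$$

The coordinates of $Y_k$ are independent centered Gaussians, so (8) gives $Y_k\sim\pi$ for all $k$. The matrix $G_k$ has mean $Q$, and $G_k$, $\xi_k$, and $(X_k,Y_k)$ are independent. Hence

$$
\mathbb E[X_{k+1,i}Y_{k+1,i}]=(1-\eta\lambda_i)^2\,\mathbb E[X_{k,i}Y_{k,i}]+\sqrt{2\eta}\,\sigma_i .
$$

The last term is at least $\sigma_i^2$. By (8) and induction, $\mathbb E[X_{k,i}Y_{k,i}]$ never falls below its initial value $\lambda_i^{-1}$. Expanding the square therefore gives

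$$
W_2(\operatorname{Law}X_k,\pi)^2\le\mathbb E\|X_k-Y_k\|^2\le\mathbb E\|X_k\|^2-\sum_i\lambda_i^{-1}.
$$

Now let $k\to\infty$. By Lemma 2.1, the left side tends to $W_2(\nu,\pi)^2$, and $\mathbb E\|X_k\|^2=W_2(\operatorname{Law}X_k,\delta_0)^2$ tends to $\sum_ic_i$. $\square$

## 4 The separation of the two sampling errors

**Theorem 4.1 (Dependence on conditioning).** *Let $d\ge2$, $m\ge1$, and $0<\eta<2m/(m+d+1)$. Define positive constants, depending only on $(d,m,\eta)$, by*

$$
\ell=\sqrt{1+\frac{\eta}{2m}}-1,\qquad K=\sqrt{\frac{d\,\theta}{1-\theta}} .
$$

*For every symmetric $Q$ with smallest eigenvalue $\mu\in(0,1]$ and largest eigenvalue $1$, Models A and B have unique invariant laws $\nu_A,\nu_B$ in $\mathcal P_2$. They are centered and satisfy*

$$
\frac{\ell}{\sqrt\mu}\le W_2(\nu_A,\pi)\le\frac{K}{\sqrt\mu},\qquad \ell\le W_2(\nu_B,\pi)\le K. \tag{9}
$$

*In particular, for $Q=\operatorname{diag}(\mu,1,\dots,1)$, the errors are $\Theta(\mu^{-1/2})$ and $\Theta(1)$ as $\mu\downarrow0$.*

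*Proof.* Lemma 2.1 supplies the laws. In either model, let $\mathcal E=\mathbb E[Z^\top QZ]<\infty$. Summing (6) and using (5) gives $\mathcal E\le d+\theta\mathcal E$, so $\theta\mathcal E\le K^2$. By (7) and (6),

$$
W_2(\nu,\pi)^2\le\sum_i\frac{\lambda_ic_i-1}{\lambda_i}=\frac\eta2\,\mathbb E\|Q^{-1/2}GZ\|^2. \tag{10}
$$

For A, the right side is at most $\theta\mathcal E/\mu$ by (5). For B, we have $Q^{-1/2}GZ=PQ^{1/2}Z$, so the right side equals $\theta\mathcal E$ by (4). This proves the upper bounds.

For the lower bounds, take $i=1$ and $v=Qx$ in Model A, and take $i=d$ and $v=Q^{1/2}x$ in Model B. Because $\lambda_d=1$, in both cases $(Gx)_i=(Pv)_i$ and $v_d=x_d$. Thus (4) gives $\mathbb E(Gx)_i^2\ge x_d^2/m$. Equation (6) shows first that $c_d\ge1$, and then that

$$
\lambda_ic_i\ge1+\frac{\eta}{2m}\,c_d\ge1+\frac{\eta}{2m}.
$$

By (7), $W_2(\nu,\pi)\ge\ell/\sqrt{\lambda_i}$, where $\lambda_i=\mu$ for A and $\lambda_i=1$ for B. $\square$

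## 5 Discussion

Theorem 4.1 contains [9, Theorem 4.2], with the same dimensions, sketch sizes, and step sizes. It also allows arbitrary intermediate eigenvalues. Equation (10) explains the role of placement: drift noise along an eigendirection enters the excess variance with weight $1/\lambda_i$, and the outer factor $Q^{1/2}$ in Model B removes that weight.

The constants in (9) are not optimized. The theorem in [9] asserts orders in $\mu$, but the explicit bounds in its proof use the exact covariances and can be numerically tighter. As $\eta\downarrow0$, our lower bounds have order $\eta$ and our upper bounds have order $\sqrt\eta$, so we do not determine the sharp dependence on the step size.

## A Recovering the exact stability region and covariances

Theorem 4.1 does not use this appendix. We include it to show that the same expansion of a square also recovers the description of the invariant laws in [9, Theorem 2.1], which Paek traces to results on SGD [8, 12]. A weighted norm replaces the spectral argument. The solution of the stationary equations and the sign symmetry follow [9].

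Allow any $Q=\operatorname{diag}(\lambda_i)\succ0$ and any $\eta>0$. Put $t=\eta/(2m)$ and $b_i=1-(m+1)t\lambda_i$. When all $b_i>0$, also put

$$
D=\sum_i\frac{\lambda_i}{b_i},\qquad H=\sum_i\frac1{b_i},\qquad z=1-tD .
$$

Write $\Phi_n=(I-\eta G_{n-1})\cdots(I-\eta G_0)$.

**Proposition A.1 (Exact threshold and variances).** *In either model, the following are equivalent:*

1. *all $b_i>0$ and $z>0$;*
2. *$\mathbb E\|\Phi_nx\|^2\to0$ for every $x$;*
3. *the chain has an invariant law in $\mathcal P_2$.*

*That law is then unique in $\mathcal P_2$ and centered. Its covariance is diagonal, with entries*

$$
c_i^A=\frac1{z\lambda_ib_i},\qquad c_i^B=\frac{1+t\lambda_iH/z}{\lambda_ib_i}. \tag{11}
$$

*Proof.* Let $(p_i,q_i)=(1,\lambda_i^2)$ for A and $(p_i,q_i)=(\lambda_i,\lambda_i)$ for B, and set $R(x)=\sum_jq_jx_j^2$. The first identity in (4) gives

$$
\mathbb E(x-\eta Gx)_i^2=x_i^2-2\eta\bigl[\lambda_ib_ix_i^2-tp_iR(x)\bigr]. \tag{12}
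$$

When all $b_i>0$, the weights $w_i=q_i/(\lambda_ib_i)$ are positive and satisfy $\sum_iw_ip_i=D$.

Assume statement 1, and write $\|x\|_w^2=\sum_iw_ix_i^2$. Summing (12) with these weights gives

$$
\mathbb E\|x-\eta Gx\|_w^2=\|x\|_w^2-2\eta zR(x).
$$

Since $R$ is positive definite, this is a strict contraction in mean square, and statement 2 follows.

Assume statement 2. Applying it to the coordinate vectors gives $\mathbb E\|\Phi_n\|_F^2<1$ for some $n$. By the coupling in Lemma 2.1, the $n$-step transition map is a strict contraction of $\mathcal P_2$. The one-step map therefore has a unique fixed point, which gives statement 3 and uniqueness.

Assume statement 3, and let $Z$ have the invariant law. Stationarity and (12) give

$$
\lambda_ib_ic_i=1+tp_i\,\mathbb ER(Z). \tag{13}
$$

This forces $b_i>0$. Summing with the weights $w_i$ gives $z\,\mathbb ER(Z)=\sum_iw_i>0$, so $z>0$ and statement 1 holds.

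The sum $\sum_iw_i$ is $D$ for A and $H$ for B. Substituting in (13), with $1+tD/z=1/z$, yields (11). Stationarity of the mean gives $Q\,\mathbb EZ=0$. Finally, reversing the sign of one coordinate preserves the transition kernel. By uniqueness it preserves the invariant law, so the off-diagonal covariances vanish. $\square$

The equal-energy and crossing properties in [9] follow from (11): $\sum_i\lambda_ic_i=H/z$ in both models, and $c_i^A-c_i^B$ has the sign of $D-\lambda_iH$.
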